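\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Lcone}{\mathcal L}
\newcommand{\Sym}{\mathcal S}
\newcommand{\Feas}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\Face}{Face}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\sxdeg}{sxdeg}
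\DeclareMathOperator{\size}{size}

\title{An Exact Primal for Second-Order Cone Programming\\
with a Variable Right-Hand Side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal value of a second-order cone program is a convex function of its
right-hand side.  Projecting the constraints can miss part of the epigraph of
this function, because the infimum need not be attained.  Taking the closure
can add too much, because of duality gaps.  We prove that the epigraph
nevertheless has an explicit polynomial-size representation by Lorentz cones.
The construction also applies to semidefinite programs without enlarging any
block, and it removes the attainment hypothesis from the partial-minimization
rule of conic modeling.  We then show that closely related objects do leave
the cone class.  The graphs of the minimal-face and tangent-space mappings of
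a closed convex cone are second-order cone representable only when the cone is
polyhedral.  For the semidefinite cone of order \(k\), they require blocks of
order exactly \(k+1\).  Finally, limits of the value function along lines stay
within the class, whereas limits along parabolas can require arbitrarily large
blocks, even for programs whose blocks have order at most three.
\end{abstract}

\section{Introduction}

Conic models are often assembled from smaller ones.  The optimal value of one
program serves as a recourse cost, a cost-to-go, or a penalty in another, and
the right-hand side of the inner program becomes a variable of the outer one.
The rule that justifies this step says that partial minimization preserves
conic representability, provided that the inner infimum is attained
\cite[Section~3.3]{BTN}.  In second-order cone programming (SOCP) and
semidefinite programming (SDP), this proviso can fail.

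For a single instance, exact duality repairs such failures.  Ramana gave an
exact dual for SDP \cite{Ramana}, and Hu recently gave one for SOCP that needs
no cones other than Lorentz cones \cite{Hu}.  Hu's dual reaches the optimal
value through the minimal face of the feasible set and through tangent spaces.
It treats the right-hand side as a constant that multiplies dual variables,
and it recovers tangent directions only after a rescaling that depends on the
instance.

We ask which of these objects remain representable by Lorentz cones when the
right-hand side is a variable.  The optimal value does.  The minimal face and
the tangent space do not.

\subsection{Problem setting}

Let \(K=K_1\times\cdots\times K_\nu\subseteq\R^n\), where each block is
\(\R_+\), a Lorentz cone \(\Lcone_d\), or a cone \(\Sym^k_+\) of real
symmetric positive semidefinite matrices.  Write \(n_i=\dim K_i\).  For fixed
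\(A\in\R^{m\times n}\) and \(c\in\R^n\), put
\begin{equation}
 \Feas(b)=\{x\in K:Ax=b\},\qquad
 p(b)=\inf\{\ip cx:x\in\Feas(b)\}\in[-\infty,+\infty].
 \label{eq:value}
\end{equation}
The epigraph \(\epi p=\{(b,t)\in\R^m\times\R:p(b)\leq t\}\) satisfies
\begin{equation}
 E\subseteq\epi p\subseteq\cl E,\qquad
 E=\{(Ax,t):x\in K,\ \ip cx\leq t\}.
 \label{eq:sandwich}
\end{equation}
Both inclusions can be strict; see Example~\ref{ex:gap}.

A \emph{lift} of a set \(S\) over closed convex cones \(C_1,\ldots,C_\kappa\)
is a description \(S=\pi(L\cap\prod_iC_i)\), with \(L\) an affine subspace and
\(\pi\) linear.  Factors \(\R_+\), and hence free variables, are always
allowed.  The \emph{semidefinite extension degree} \(\sxdeg S\) is the least
\(r\geq1\) such that \(S\) has a lift over semidefinite cones of order at most
\(r\) \cite{Averkov}.  A set is \emph{SOCP-representable} if it has a lift
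over Lorentz cones.  This is equivalent to \(\sxdeg S\leq2\)
\cite[Example~1.5]{Scheiderer}.

By an \emph{exact primal} we mean a conic minimization problem in which \(b\)
occurs only linearly on the right-hand side, whose value is \(p(b)\) for every
\(b\), and which attains that value whenever it is finite.  An exact primal
yields a lift of \(\epi p\).

\subsection{Main results and implications}

There are three results.
\begin{enumerate}[leftmargin=2.2em]
\item Theorem~\ref{thm:primal} gives an exact primal of polynomial size over
copies of the original blocks.  Its coefficients are entries of \(A\) and
\(c\) and fixed integers.  Partial minimization therefore preserves
representability with no attainment assumption
(Corollary~\ref{cor:partial}).
\item Theorem~\ref{thm:tangent} determines the block order needed to represent
the minimal face and the tangent space as functions of a variable point.  In
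particular, the full tangent-space constraint of \(\Lcone_3\) has no lift over
Lorentz cones, of any size.  Replacing that constraint, as Hu does, is
therefore unavoidable.
\item Corollary~\ref{cor:lines} and Theorem~\ref{thm:parabolas} concern the
perturbed value
\begin{equation}
 p_\gamma(b)=\lim_{\eps\downarrow0}p\bigl(b+\gamma(\eps)\bigr),
 \label{eq:limit}
\end{equation}
where \(\gamma\) is a fixed polynomial curve with \(\gamma(0)=0\).  The limit
exists in \([-\infty,+\infty]\) because \(p\) is semialgebraic.  Linear curves
preserve the cone class, and quadratic curves need not.
\end{enumerate}
Table~\ref{tab:summary} collects these statements.  They concern formulations
over exact real data and say nothing about numerical conditioning or solution
time.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
Object, as a function of \(b\)&Lorentz blocks&Blocks of order \(k\geq3\)\\
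\midrule
Optimal value \(p\)&\(2\)&\(k\)\\
Limit \(p_\gamma\) along a line&\(2\)&\(k\)\\
Minimal face of \(\Feas(b)\)&\(3\)&\(k+1\)\\
Limit \(p_\gamma\) along a parabola&at least \(3\)&unbounded\\
\bottomrule
\end{tabular}
\caption{Worst-case semidefinite extension degree of the epigraph or graph.}
\label{tab:summary}
\end{table}

\subsection{Relation to prior work}

Closures of semidefinite representable sets are semidefinite representable
\cite{GouveiaNetzer}, with no increase in extension degree
\cite[Corollary~1.9]{Scheiderer}.  Liu and Pataki describe the closure of a
linear image of a cone by facial-reduction sequences
\cite[Theorem~4]{LiuPataki}.  These results handle \(\cl E\) in
\eqref{eq:sandwich}.  Netzer represents nonclosed sets obtained by deleting
suitably parametrized faces \cite{Netzer}, but \(\epi p\) need not be a union
of relatively open faces of its closure.  For one fixed instance,
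Louren\c{c}o, Muramatsu, and Tsuchiya restore attainment by successive
relaxations, or by facial reduction on both sides of the primal--dual pair
\cite{LMT2016,LMT2021}.  The resulting problem depends on the minimal face,
and hence on \(b\).

Our construction builds on Pataki's backward rescaling
\cite[Corollary~3]{Pataki} and on Hu's method of generating tangent vectors by
fixed linear maps \cite[Proposition~3.2]{Hu}.  Our first lower bound adapts the
Ramsey arguments of Fawzi, Averkov, and Saunderson
\cite{Fawzi,Averkov,Saunderson}.  Section~\ref{sec:related} identifies what is
added in each case.

\subsection{Organization}

Section~\ref{sec:prelim} records the cone facts that we use.
Section~\ref{sec:primal} constructs the exact primal, derives its
consequences, and ends with an example.  Section~\ref{sec:lower} proves the
lower bounds.  Section~\ref{sec:related} compares the arguments with earlier
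ones.

\section{Conic preliminaries and minimal faces}
\label{sec:prelim}

\subsection{Scalar, Lorentz, and semidefinite blocks}

For a closed convex cone \(Q\) and \(u\in Q\), let \(\face(u,Q)\) be the
smallest face containing \(u\), and let
\[
 \tan(u,Q)=(Q^*\cap u^\perp)^\perp .
\]
Equip the scalar, Lorentz, and semidefinite blocks with the respective
commutative products
\[
 x\circ y=xy,\qquad
 (x_0,\bar x)\circ(y_0,\bar y)=(x^Ty,\ x_0\bar y+y_0\bar x),\qquad
 X\circ Y=XY+YX,
\]
and extend \(\circ\) blockwise.  Up to scaling, these are the Jordan products.
The following facts are standard \cite{FK} and can be checked directly for
each type of block.
\begin{enumerate}[label=\textup{(K\arabic*)},leftmargin=3.2em]
\item \(\ip{x\circ y}{z}=\ip{x}{y\circ z}\).  If \(x,y\in K\) and
\(\ip xy=0\), then \(x\circ y=0\).
\item \(\tan(u,K)=\{u\circ w:w\in\R^n\}\) for \(u\in K\).
\item Every face of \(K\), including \(K\), is self-dual in its linear span.
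\item A strictly decreasing chain of faces has at most \(T:=\rank K\) steps.
Here \(\R_+\), \(\Lcone_d\), and \(\Sym^k_+\) contribute \(1\), \(2\), and
\(k\) to the rank.
\end{enumerate}
We identify \(\Lcone_3\) with the linearly isomorphic cone \(\Sym^2_+\).

\subsection{Duality on the minimal face}

When \(\Feas(b)\ne\varnothing\), let \(F(b)\) be the smallest face of \(K\)
containing \(\Feas(b)\).  Then \(\Feas(b)\) meets \(\ri F(b)\).

\begin{lemma}[Dual slack on the minimal face]
\label{lem:slack}
If \(p(b)\) is finite, there are \(\eta\in\R^m\) and \(s\in K\) such that
\(b^T\eta=p(b)\) and
\[
 \ip sy=\ip cy-\eta^TAy\qquad\text{for all }y\in\Span F(b).
\]
\end{lemma}

\begin{proof}
Regard \eqref{eq:value} as a program over \(F(b)\) in the space
\(\Span F(b)\).  It satisfies Slater's condition, so its dual attains the
value \(p(b)\).  By (K3), the optimal dual slack lies in \(F(b)\).
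\end{proof}

\section{The exact primal and the value function}
\label{sec:primal}

An unattained infimum is approached by moving far along a sequence of
directions that change neither \(Ax\) nor the objective.  Only directions in
\(\Span F(b)\) may be used.  We cannot impose this restriction through the
graph of \(F\), which has no lift of the required kind
(Section~\ref{sec:lower}).  We instead require that the directions be
differences of feasible points.  The main step is to show that this
requirement is compatible with backward rescaling.

\subsection{An auxiliary tangent mapping}

In a block \(Q\), let \(e_a\) run through the coordinate basis.  For
\(\Sym^k_+\), this consists of the matrices \(E_{ii}\) and \(E_{ij}+E_{ji}\)
with \(i<j\).  For \(u\in Q\), define
\begin{equation}
 \tan'(u,Q)=\Bigl\{\sum_ae_a\circ v_a:\ u+v_a\in Q,\ u-v_a\in Q
 \text{ for every }a\Bigr\},
 \label{eq:tanprime}
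\end{equation}
and define \(\tan'(u,K)\) blockwise.  This variant of Hu's mapping covers all
three types of block.

\begin{proposition}[Containment and rescaling within a face]
\label{prop:rescale}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item \(\tan'(u,K)\subseteq\tan(u,K)\) for every \(u\in K\).
\item Let \(F\) be a face of \(K\), \(x\in\ri F\), and \(u\in F\).  Suppose
that \(z\in\Span F\) is orthogonal to \(F\cap u^\perp\).  Then, for all
sufficiently large \(M\),
\[
 z\in\tan'(Mu,K)\qquad\text{and}\qquad x+Mu+z\in K.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For part (a), it suffices to treat one block \(Q\).  Let
\(h\in Q\cap u^\perp\).  The numbers \(\ip h{u\pm v_a}\) are nonnegative and
sum to zero, so both vanish.  By (K1), \(h\circ(u\pm v_a)=0\).  Hence
\(h\circ v_a=0\) and \(\ip{e_a\circ v_a}{h}=0\).

For part (b), let \(h\in K\cap u^\perp\), and let \(h'\) be its orthogonal
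projection onto \(\Span F\).  By (K3), \(h'\in F\cap u^\perp\), so
\(\ip hz=\ip{h'}z=0\).  Thus \(z\in\tan(u,K)\), and (K2) gives
\(z=u\circ w\).  In each block, expand \(w=\sum_aw_ae_a\) and take
\(v_a=w_au\).  This shows that \(z\in\tan'(Mu,K)\) once \(M\) exceeds every
\(|w_a|\).

Suppose next that \(x+Mu+z\notin F\) along a sequence \(M\to\infty\).  By
(K3), there are unit vectors \(h_M\in F\) with
\[
 \ip{h_M}{x+z}+M\ip{h_M}{u}<0 .
\]
Since \(\ip{h_M}u\geq0\), a limit point \(h\in F\) satisfies \(\ip hu=0\) and
\(\ip h{x+z}\leq0\).  But then \(\ip hz=0\) by hypothesis, while
\(\ip hx>0\) because \(x\in\ri F\).  This is a contradiction.
\end{proof}

\subsection{Anchored sequences}

We call \((y_1,\ldots,y_{T+1})\) a \emph{sequence anchored at} \(x_0\in K\) if
there are vectors \(q_j,z_j,x_j\) with
\begin{align}
 &y_j=q_j+z_j,\quad q_j\in K &&(1\leq j\leq T+1),\label{eq:split}\\
 &z_1=0,\quad z_{j+1}\in\tan'(q_j,K) &&(1\leq j\leq T),\label{eq:tangent}\\
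 &x_j=x_{j-1}+y_j,\quad x_j\in K &&(1\leq j\leq T+1).\label{eq:anchor}
\end{align}
The first two lines have the form used in \cite{Pataki,Hu}.  The third line is
the new constraint.

\begin{lemma}[Existence of anchored sequences]
\label{lem:anchored}
Let \(F\) be a face of \(K\), let \(x_0\in\ri F\), and let \(N\) be a subspace
of \(W=\Span F\).  Suppose that \(w\in W\) satisfies \(\ip hw\geq0\) for all
\(h\in F\cap N^\perp\).  Then there is a sequence anchored at \(x_0\) with
\[
 y_1,\ldots,y_T\in N,\qquad y_{T+1}\in w+N.
\]
\end{lemma}

\begin{proof}
We apply facial reduction to \(F\cap N^\perp\).  Put \(G_0=F\).  For
\(j=1,\ldots,T\), choose \(g_j\in N\cap G_{j-1}^*\) outside \(G_{j-1}^\perp\)
if possible, and put \(g_j=0\) otherwise.  Let
\(G_j=G_{j-1}\cap g_j^\perp\).  By (K4), no further strict reduction is
possible from \(G_T\), that is, \(N\cap G_T^*\subseteq G_T^\perp\).
Separation then shows that \(N^\perp\) meets \(\ri G_T\), and consequently
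\((G_T\cap N^\perp)^*=G_T^*+N\)
\cite[Theorem~11.2 and Corollary~16.4.2]{Rockafellar}.  The vector \(w\)
belongs to this cone, so we can choose \(g_{T+1}\in(w+N)\cap G_T^*\).

For \(1\leq j\leq T+1\), let \(a_j\) be the orthogonal projection of \(g_j\)
onto \(\Span G_{j-1}\), and put \(r_j=g_j-a_j\).  Then \(a_j\in G_{j-1}\) by
(K3), and \(r_j\in W\cap G_{j-1}^\perp\).  For \(j\leq T\), set
\(\bar a_j=a_1+\cdots+a_j\) and \(\bar r_j=r_1+\cdots+r_j\).  We have
\(G_j=G_{j-1}\cap a_j^\perp\), each \(a_j\) is nonnegative on \(F\), and the
faces \(G_j\) decrease.  Therefore
\begin{equation}
 \bar a_j\in F,\qquad G_j=F\cap\bar a_j^\perp,\qquad
 \bar r_j\in W\cap G_{j-1}^\perp .
 \label{eq:cumulative}
\end{equation}

Start with \(q_{T+1}=a_{T+1}\) and \(z_{T+1}=r_{T+1}\), and proceed through
\(j=T,\ldots,1\).  At step \(j\), the vector \(z_{j+1}\) has been chosen in
\(W\cap G_j^\perp\).  By \eqref{eq:cumulative} and
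Proposition~\ref{prop:rescale}(b), there is \(M_j>0\) such that
\(q_j:=M_j\bar a_j\) satisfies
\begin{equation}
 z_{j+1}\in\tan'(q_j,K),\qquad \tfrac1Tx_0+q_j+z_{j+1}\in K.
 \label{eq:absorb}
\end{equation}
Put \(z_j=M_j\bar r_j\in W\cap G_{j-1}^\perp\) and continue.  At the last
step, \(z_1\in W\cap F^\perp=\{0\}\).

Define \(y_j=q_j+z_j\).  Then \(y_j=M_j(g_1+\cdots+g_j)\in N\) for
\(j\leq T\), and \(y_{T+1}=g_{T+1}\).  It remains to check
\eqref{eq:anchor}.  For \(1\leq j\leq T+1\),
\[
 x_0+\sum_{i=1}^jy_i
 =q_j+\Bigl(1-\frac{j-1}T\Bigr)x_0
  +\sum_{i=1}^{j-1}\Bigl(\tfrac1Tx_0+q_i+z_{i+1}\Bigr),
\]
and every term on the right lies in \(K\) by \eqref{eq:absorb}.
\end{proof}

\subsection{An exact primal over the original blocks}

It is useful to allow several objectives at once.  For a matrix
\(B\in\R^{l\times n}\), consider the system
\begin{equation}
\begin{aligned}
 &Ax_0=b,\quad x_0\in K,\\
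 &Ay_j=0,\quad By_j=0\qquad(1\leq j\leq T),\\
 &Ay_{T+1}=b,\quad By_{T+1}=t,\\
 &\text{together with \eqref{eq:split}--\eqref{eq:anchor}.}
\end{aligned}
\label{eq:system}
\end{equation}
After \eqref{eq:tanprime} is substituted, the system consists of memberships
in the blocks \(K_i\) and equations that are jointly linear in \(b\), \(t\),
and the other variables.  As in \cite{Hu}, size counts scalar variables,
equations, and coefficient occurrences.  Let \(\size(A,B)\) be the total number
of rows and nonzero entries of \(A\) and \(B\).

\begin{theorem}[Exact primal]
\label{thm:primal}
For all \(b\in\R^m\) and \(t\in\R^l\), system \eqref{eq:system} is feasible if
and only if \(t\in\cl\bigl(B\Feas(b)\bigr)\).  Its size is
\[
 O\Bigl(T\sum_{i=1}^\nu n_i^2+T\size(A,B)\Bigr).
\]
In particular, when \(Bx=\ip cx\), minimizing \(t\) subject to
\eqref{eq:system} is an exact primal for \eqref{eq:value}.
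\end{theorem}

\begin{proof}
Suppose that \eqref{eq:system} holds.  The points \(x_0,\ldots,x_T\) and
\(\frac12x_{T+1}\) belong to \(\Feas(b)\).  Hence every \(y_j\) lies in
\(\Span F(b)\).  If \(t\notin\cl(B\Feas(b))\), there is \(\mu\in\R^l\) with
\[
 \mu^Tt<\rho:=\inf\{\mu^TBx:x\in\Feas(b)\}<+\infty .
\]
Lemma~\ref{lem:slack}, applied to the objective \(\mu^TBx\), gives \(s\in K\)
with
\[
 \ip s{y_j}=0\quad(j\leq T),\qquad \ip s{y_{T+1}}=\mu^Tt-\rho<0.
\]
If \(\ip s{z_j}=0\) for some \(j\leq T\), then \(\ip s{q_j}=0\), and
Proposition~\ref{prop:rescale}(a) gives \(\ip s{z_{j+1}}=0\).  Since
\(z_1=0\), induction yields \(\ip s{y_{T+1}}=\ip s{q_{T+1}}\geq0\), a
contradiction.

Conversely, let \(t\in\cl(B\Feas(b))\).  Put \(F=F(b)\), \(W=\Span F\), and
\(N=W\cap\ker A\cap\ker B\), and choose \(x_0\in\Feas(b)\cap\ri F\).  The set
\(\{Bw:w\in W,\ Aw=b\}\) is affine, hence closed, so some \(w\in W\) satisfies
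\(Aw=b\) and \(Bw=t\).  Let \(h\in F\cap N^\perp\).  Because \(h\perp N\),
there are \(\eta,\mu\) with \(\ip hy=\eta^TAy+\mu^TBy\) for all \(y\in W\).
Because \(h\in K\), it follows that \(\eta^Tb+\mu^TBx\geq0\) on \(\Feas(b)\).
Passing to the limit gives \(\ip hw=\eta^Tb+\mu^Tt\geq0\).
Lemma~\ref{lem:anchored} now supplies a solution of \eqref{eq:system}.

In block \(i\), each of the \(T\) tangent constraints uses \(2n_i\)
memberships in \(K_i\).  Each map \(v\mapsto e_a\circ v\) has \(O(n_i)\)
nonzero coefficients.  The matrices \(A\) and \(B\) are copied at most \(T+2\)
times.  This proves the size bound.

Finally, let \(Bx=\ip cx\).  The feasible values of \(t\) form a closed,
possibly empty, interval with infimum \(p(b)\).  That infimum is attained when
it is finite.
\end{proof}

\subsection{Partial minimization and limits along lines}

\begin{corollary}[Partial minimization without attainment]
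\label{cor:partial}
Suppose that the epigraph of an extended-real-valued function \(g(u,v)\) has a
lift over scalar, Lorentz, and semidefinite blocks.  Then the epigraph of
\(u\mapsto\inf_vg(u,v)\) has a lift over copies of the same blocks, of size
polynomial in that of the given lift.
\end{corollary}

\begin{proof}
Write \(\epi g=\{(Ux,Vx,\ip cx):x\in K,\ A_0x=b_0\}\).  Then
\(\inf_vg(u,v)=p(u,b_0)\) for the constraint map \(x\mapsto(Ux,A_0x)\).  Apply
Theorem~\ref{thm:primal} and fix the second part of the right-hand side.
\end{proof}

For example, the infimal convolution of two proper SOCP-representable
functions is SOCP-representable, whether or not it is exact.

\begin{corollary}[Limits along lines]
\label{cor:lines}
If \(\gamma(\eps)=\eps h\), then \(\epi p_\gamma\) has a polynomial-size lift
over copies of the blocks of \(K\), scalar blocks, and one copy of
\(\Lcone_3\).
\end{corollary}

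\begin{proof}
Consider the convex set
\[
 Z(b)=\{(\eps,\ip cx+\sigma):Ax-\eps h=b,\ x\in K,\ \eps,\sigma\geq0\}.
\]
We claim that \(p_\gamma(b)\leq t\) if and only if \((0,t)\in\cl Z(b)\) and
\(Z(b)\) contains a point with \(\eps>0\).  If \(p_\gamma(b)\leq t\) and
\(\delta>0\), then \((\eps,t+\delta)\in Z(b)\) for all small \(\eps>0\), which
gives both conditions.  Conversely, under both conditions, a point of
\(\ri Z(b)\) has \(\eps>0\), and the open segment joining it to \((0,t)\) lies
in \(Z(b)\).  Hence \(p_\gamma(b)\leq t\).

Theorem~\ref{thm:primal}, with \(l=2\), represents the first condition.  The
second uses another copy of the constraints, with \(\eps>0\) written as
\(\bigl(\begin{smallmatrix}\eps&1\\1&\rho\end{smallmatrix}\bigr)\succeq0\) for
some \(\rho\).
\end{proof}

\begin{example}[Nonattainment next to a duality gap]
\label{ex:gap}
Let \((X,Y)\in\Sym^2_+\times\Sym^2_+\), and minimize \(Y_{11}\) subject to
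\[
 X_{11}=\beta,\qquad Y_{22}-X_{12}=1,\qquad Y_{12}=1.
\]
If \(\beta>0\), then \(X_{12}\), and hence \(Y_{22}\), can be arbitrarily
large.  The value is \(0\) and is not attained.  If \(\beta=0\), then
\(X_{12}=0\) and the value is \(1\).  Both inclusions in \eqref{eq:sandwich}
are therefore strict.

Here \(T=4\).  Put \(J=E_{12}+E_{21}\), \(y_1=y_2=0\), and, for \(M\geq2\),
\[
\begin{array}{c|cc}
 j&q_j&z_j\\\hline
 3&(ME_{22},\ 0)&0\\
 4&(0,\ 2E_{22})&(2J,\ 0)\\
 5&(\beta E_{11},\ E_{22})&(0,\ J).
\end{array}
\]
Take \(x_0=(\beta E_{11},\,E_{11}+J+E_{22})\).  Since \(J\circ E_{22}=J\),
these data satisfy every constraint of \eqref{eq:system} other than
\eqref{eq:anchor}, with \(t=0\), for all \(\beta\geq0\).  The last two partial
sums are
\[
 x_4=\left(\begin{pmatrix}\beta&2\\2&M\end{pmatrix},
           \begin{pmatrix}1&1\\1&3\end{pmatrix}\right),\qquad
 x_5=\left(\begin{pmatrix}2\beta&2\\2&M\end{pmatrix},
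           \begin{pmatrix}1&2\\2&4\end{pmatrix}\right).
\]
Thus \eqref{eq:anchor} holds exactly when \(\beta M\geq4\).  It admits this
solution for every \(\beta>0\) and rejects it at \(\beta=0\).
\end{example}

\section{Lower bounds for faces, tangent spaces, and curved limits}
\label{sec:lower}

\subsection{Minimal faces and tangent spaces}

For a closed convex cone \(Q\), consider the graphs
\[
\begin{aligned}
 \Face(Q)&=\{(u,z):u\in Q,\ z\in\face(u,Q)\},\\
 \Tan(Q)&=\{(u,z):u\in Q,\ z\in\tan(u,Q)\}.
\end{aligned}
\]
The first is contained in the second.  The graph of \(b\mapsto F(b)\) is
\(\{(Ax,z):(x,z)\in\Face(K)\}\), and it equals \(\Face(K)\) when \(A=I\).

Let \(\ell(C)\) be the largest number of members in a strictly increasing
chain of nonpolyhedral faces of a closed convex cone \(C\).  This is the
distance to polyhedrality of \cite{LMT2018}.  We have
\(\ell(\Sym^r_+)=r-1\).  Also, \(\ell(C)\leq1\) exactly when all proper faces
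of \(C\) are polyhedral.  That class includes Lorentz cones, \(p\)-norm cones,
and all three-dimensional cones, such as the exponential and power cones.

\begin{proposition}[An obstruction from unbounded fibers]
\label{prop:ramsey}
Let \(k\geq2\) and \(u_1,u_2,\ldots\in Q\).  Assume that for every set \(I\)
of \(k-1\) indices there is \(h_I\in Q^*\) such that \(\ip{h_I}{u_\tau}=0\)
exactly when \(\tau\in I\).  Let \(S\subseteq\Tan(Q)\) contain all the
half-lines
\[
 H_\tau=\{(u_\tau,\lambda u_\tau):\lambda\geq0\}.
\]
Then every lift of \(S\) has a factor \(C_i\) with \(\ell(C_i)\geq k\).
\end{proposition}

\begin{proof}
Suppose that \(S=\pi(L\cap C)\), where \(C=\prod_iC_i\) and every
\(\ell(C_i)<k\).  Choose \(X^\tau\) in the relative interior of the convex set
\(P_\tau=L\cap C\cap\pi^{-1}(H_\tau)\).  For a finite nonempty set \(I\) of
indices, let \(X^I\) be the average of the \(X^\tau\) with \(\tau\in I\), and
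put \(G_i(I)=\face(X^I_i,C_i)\).  These faces increase with \(I\).  Every
\(X\in P_\tau\) satisfies \(X_i\in G_i(\{\tau\})\).

By the infinite Ramsey theorem, we may pass to an infinite set of indices on
which \(\dim G_i(I)\) depends only on \(i\) and \(|I|\), for \(|I|\leq k\).
Denote it by \(\delta_i(|I|)\).  Fix \(I\) with \(|I|=k-1\), and fix
\(\tau\notin I\).  Each factor is of one of two types.
\begin{enumerate}[leftmargin=2.2em]
\item Suppose that \(\delta_i(a)=\delta_i(a+1)\) for some \(1\leq a<k\).  For
\(I'\subseteq I\) with \(|I'|=a\), the nested faces \(G_i(I')\) and
\(G_i(I'\cup\{\tau\})\) have equal dimension and so coincide.  Hence
\(G_i(\{\tau\})\subseteq G_i(I)\).  Put \(\Pi_i=\Span G_i(I)\).
\item Otherwise, \(G_i(\{\tau\})\) is the smallest member of a strict chain of
\(k\) faces.  One member is polyhedral because \(\ell(C_i)<k\), and therefore
so is the smallest.  Put \(\Pi_i=G_i(\{\tau\})\).
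\end{enumerate}
The polyhedron \(\Pi=L\cap\prod_i\Pi_i\) contains \(P_\tau\), so \(\pi(\Pi)\)
contains \(H_\tau\).  A linear map sends the recession cone of a polyhedron
onto that of its image.  Hence there is \(D\in\prod_i\Pi_i\), parallel to
\(L\), with \(\pi D=(0,u_\tau)\).

For small \(\theta>0\), the point \(X^I+\theta D\) lies in \(L\cap C\).  In a
factor of the first type, this holds because \(X^I_i\in\ri G_i(I)\).  In a
factor of the second type, it holds because \(D_i\in C_i\).  Write
\(\pi X^I=(u,z)\).  Both \(u\) and \(z\) are orthogonal to \(h_I\).  Thus
\((u,z+\theta u_\tau)\in S\), although \(h_I\in Q^*\cap u^\perp\) and
\(\ip{h_I}{z+\theta u_\tau}\ne0\).  This contradicts \(S\subseteq\Tan(Q)\).
\end{proof}

\begin{theorem}[Block order of faces and tangent spaces]
\label{thm:tangent}
Let \(Q\) be a closed convex cone, and let \(S\) be \(\Face(Q)\) or
\(\Tan(Q)\).
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
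\item If \(Q\) is polyhedral, then \(S\) is SOCP-representable.  Otherwise,
\(S\) has no lift over cones whose proper faces are all polyhedral.
\item If \(Q=\Lcone_d\) with \(d\geq3\), then \(\sxdeg S=3\).  If
\(Q=\Sym^k_+\) with \(k\geq2\), then \(\sxdeg S=k+1\).
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds we use the Schur-complement equivalence that underlies
\cite{Ramana,Netzer}:
\begin{equation}
 U\succeq0,\ w\in\operatorname{range}U
 \quad\Longleftrightarrow\quad
 \begin{pmatrix}U&w\\w^T&\rho\end{pmatrix}\succeq0\text{ for some }\rho.
 \label{eq:schur}
\end{equation}

For part (a), first let \(Q=\{u:\ip{a_i}u\geq0\text{ for all }i\}\) be
polyhedral.  Then \(z\in\tan(u,Q)\) means that \(\ip{a_i}z=0\) whenever
\(\ip{a_i}u=0\), and \(\face(u,Q)=Q\cap\tan(u,Q)\).  The scalar case of
\eqref{eq:schur} represents both conditions.  If \(Q\) is not polyhedral, then
neither is its intersection with the orthogonal complement of its lineality
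space.  A compact base of this intersection has infinitely many exposed points
\(u_\tau\), by Straszewicz's theorem \cite[Theorem~18.6]{Rockafellar}.
Proposition~\ref{prop:ramsey} applies with \(k=2\).

For part (b), the lower bound for \(\Lcone_d\) follows from part (a).  For
\(\Sym^k_+\), take \(u_\tau=v_\tau v_\tau^T\) with
\(v_\tau=(1,\tau,\ldots,\tau^{k-1})^T\).  Let \(h_I=\xi\xi^T\), where \(\xi\)
is the coefficient vector of the monic polynomial of degree \(k-1\) with root
set \(I\).  Proposition~\ref{prop:ramsey} forces a block of order at least
\(k+1\).

Applying \eqref{eq:schur} to each column of \(z\succeq0\) gives
\(\sxdeg\Face(\Sym^k_+)\leq k+1\).  Next, write
\(\Lcone_d=\pi(L\cap C)\), with \(L\) a linear subspace and \(C\) a power of
\(\Lcone_3\) \cite[Example~1.5]{Scheiderer}.  For \(u,z\) in a closed convex
cone, \(z\) lies in the face of \(u\) if and only if \(u-\theta z\) lies in
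the cone for some \(\theta>0\).  Lifting \(z\) and \(u-\theta z\) shows that
\(\Face(\Lcone_d)\) is the image of \(\Face(C)\cap(L\times L)\) under
\(\pi\times\pi\).  Its extension degree is therefore at most three.  Finally,
for both cones, Proposition~\ref{prop:rescale} gives
\[
 \tan(u,Q)=\bigcup_{v\in\face(u,Q)}\tan'(v,Q),
\]
which transfers the upper bounds to \(\Tan(Q)\).
\end{proof}

\subsection{Limits along parabolas}

Let \(\mathcal G_{k,d}\) be the convex cone of symmetric \(k\times k\) matrix
polynomials \(X(\eps)=\sum_{i=0}^d\eps^iX_i\) such that \(X(\eps)\succeq0\) for
all sufficiently small \(\eps>0\).  For each fixed \(\eps\), the condition
\(X(\eps)\succeq0\) is a single matrix inequality of order \(k\).  The limit
can need much larger blocks.

\begin{proposition}[Matrix polynomials near zero]
\label{prop:germs}
We have \(\sxdeg\mathcal G_{2,1}\geq3\), and
\(\sxdeg\mathcal G_{3,2j}\geq j+3\) for every \(j\geq1\).
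\end{proposition}

\begin{proof}
The set of pairs \((u,z)\) with \(u\pm\eps z\in\mathcal G_{2,1}\) lies in
\(\Tan(\Sym^2_+)\) and contains \((u,\lambda u)\) for all \(u\succeq0\) and
\(\lambda\geq0\).  Proposition~\ref{prop:ramsey} gives the first assertion.

For the second, suppose that \(\mathcal G_{3,2j}=\pi(L\cap C)\), where \(C\)
is a power of \(\Sym^r_+\).  Smaller blocks can be padded with zeros.  Let
\(\mathcal P\) be the space of real polynomials in \(\eps\) of degree at most
\(j\), and let \([\,\cdot\,]\) denote truncation to \(\mathcal P\).  For
\(P=(f,g)\in\mathcal P^2\) and \(R=(\alpha,\beta)\in\mathcal P^2\), put
\[
 v_P=(1,f,g)^T,\qquad \xi_R=(-\beta,-\alpha,1)^T,\qquad
 \Delta(P,R)=[\xi_R^Tv_P]=[g-\alpha f-\beta].
\]

\emph{A partial factorization.}
For each \(P\), choose \(Y_P\in L\cap C\) with \(\pi Y_P=v_Pv_P^T\).  For each
\(R\), let \(\omega_i(Y)\) be the coefficient of \(\eps^i\) in
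\(\xi_R^T(\pi Y)\xi_R\).  Minimize \(\omega_{2j}\) over the points of
\(L\cap C\) at which \(\omega_0=\cdots=\omega_{2j-1}=0\).  The value is zero:
the first nonzero coefficient must be positive, and
\(0\in\mathcal G_{3,2j}\).  Lemma~\ref{lem:slack} gives \(Z_R\in C\) with
\(\ip{Z_R}Y=\omega_{2j}(Y)\) on this feasible set.  Consequently,
\begin{equation}
 \Delta(P,R)=\theta\eps^j\quad\Longrightarrow\quad\ip{Y_P}{Z_R}=\theta^2.
 \label{eq:partial}
\end{equation}
By semialgebraic choice, we may take \(P\mapsto Y_P\) and \(R\mapsto Z_R\) to
be semialgebraic.  Their blockwise square roots are then continuously
differentiable on dense open sets \cite[Chapters~6 and~7]{vdD}.  The identity
\(\ip YZ=\|Y^{1/2}Z^{1/2}\|_F^2\) expresses \(\ip{Y_P}{Z_R}\) as a finite sum
of squares of functions
\[
 s(P,R)=\phi(P)^T\psi(R),\qquad \phi(P),\psi(R)\in\R^r .
\]
By \eqref{eq:partial}, each of them vanishes on \(\Gamma=\{\Delta=0\}\).

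\emph{Choice of one square.}
The manifold \(\Gamma\) is parametrized by \((f,g,\alpha)\), and also by
\((f,\alpha,\beta)\).  Its projections to \(P\) and to \(R\) are therefore
open maps.  Hence there is a point
\((P^0,R^0)=(f^0,g^0,\alpha^0,\beta^0)\in\Gamma\) near which all the maps
\(\phi,\psi\) are continuously differentiable.  For each \(s\), let the linear
functional \(\Lambda\) on \(\mathcal P\) be its partial derivative with respect
to \(g\) at this point.  Replacing \(g\) by \(g-\Delta\) moves any point onto
\(\Gamma\).  Thus
\begin{equation}
 s(P,R)=\Lambda(\Delta)+o(\|\Delta\|)\qquad\text{as }(P,R)\to(P^0,R^0).
 \label{eq:expansion}
\end{equation}
Applying \eqref{eq:partial} at \(g=g^0+\theta\eps^j\) shows that the numbers
\(\Lambda(\eps^j)^2\) sum to one.  Fix a function \(s=\phi^T\psi\) with
\(\Lambda(\eps^j)\ne0\).

\emph{A nonsingular matrix.}
For \(0\leq a,a'\leq j\), define
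\[
 P_a(\sigma)=(f^0+\sigma\eps^a,\ g^0+\sigma[\alpha^0\eps^a]),\qquad
 R_{a'}(\tau)=(\alpha^0+\tau\eps^{a'},\ \beta^0-\tau[f^0\eps^{a'}]).
\]
Direct substitution gives
\(\Delta(P_a(\sigma),R_{a'}(\tau))=-\sigma\tau[\eps^{a+a'}]\).  In particular,
\(s\) vanishes when \(\sigma=0\) or \(\tau=0\), so
\[
 s(P_a(\sigma),R_{a'}(\tau))
 =\bigl(\phi(P_a(\sigma))-\phi(P^0)\bigr)^T
  \bigl(\psi(R_{a'}(\tau))-\psi(R^0)\bigr).
\]
Let \(\phi_a\) and \(\psi_{a'}\) be the derivatives of \(\phi\) and \(\psi\)
along these two lines at zero.  Dividing by \(\sigma\tau\) and using
\eqref{eq:expansion}, we obtain
\[
 \phi_a^T\psi_{a'}=-\Lambda([\eps^{a+a'}])\qquad(0\leq a,a'\leq j).
\]
Put \(\phi_{j+1}=\phi(P^0)\) and \(\psi_{j+1}=\psi(R^0)\).  The vanishing just
noted gives \(\phi_{j+1}^T\psi_a=\phi_a^T\psi_{j+1}=0\) for
\(0\leq a\leq j+1\).  Finally, let \(\phi_{-1}\) be the derivative of \(\phi\)
at \(P^0\) in the direction \((0,\eps^j)\), and let \(\psi_{-1}\) be that of
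\(\psi\) at \(R^0\) in the direction \((0,-\eps^j)\).  By
\eqref{eq:expansion},
\(\phi_{-1}^T\psi_{j+1}=\phi_{j+1}^T\psi_{-1}=\Lambda(\eps^j)\).

The matrix \((\phi_a^T\psi_{a'})_{-1\leq a,a'\leq j+1}\) thus has zero entries
when \(a+a'>j\) and nonzero entries when \(a+a'=j\).  It is nonsingular of
order \(j+3\), and its rank is at most \(r\).  Hence \(r\geq j+3\).
\end{proof}

\begin{theorem}[Limits along parabolas]
\label{thm:parabolas}
Consider \eqref{eq:limit} with curves \(\gamma(\eps)=\eps h+\eps^2h'\).
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item For some SOCP and some \(\gamma\), the set \(\epi p_\gamma\) is not
SOCP-representable.
\item For every \(r\), there are an SDP with blocks of order at most three and
a curve \(\gamma\) such that \(\sxdeg\epi p_\gamma\geq r\).
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix
\(U_\eps=\bigl(\begin{smallmatrix}1&\eps\\\eps&\eps^2\end{smallmatrix}\bigr)\)
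has rank one.  Hence \(U_\eps\pm V\succeq0\) holds exactly when
\(V=\theta U_\eps\) with \(|\theta|\leq1\).  These two constraints express the
relation \(V_{12}=\eps V_{11}\), \(|V_{11}|\leq1\), with \(\eps\) appearing
only on the right-hand side.

Use this relation entrywise, with a parameter \(U\) in place of \(U_\eps\), to
write Horner's scheme for symmetric \(k\times k\) matrices:
\[
 H_d=X_d,\qquad H_{i-1}=X_{i-1}+\eps H_i\quad(1\leq i\leq d),\qquad
 H_0\succeq0.
\]
Introduce free variables that are set equal to \(U\) and to
\(X=(X_0,\ldots,X_d)\).  The result is a system of the form \eqref{eq:value}
with a constant matrix \(A\) and right-hand side \(b=(U,X,0)\).  Take \(c=0\)
and \(\gamma(\eps)=(U_\eps-U_0,0,0)\).

The set \(S=\{X:p_\gamma(U_0,X,0)\leq0\}\) is an affine section of
\(\epi p_\gamma\), and it is contained in \(\mathcal G_{k,d}\).  Since
\(H_i\to X_i\) as \(\eps\to0\), it contains every \(X\in\mathcal G_{k,d}\)
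whose coefficients have entries of absolute value less than one.  The conic
hull of \(S\) is therefore \(\mathcal G_{k,d}\).  Every convex set \(S\)
satisfies \(\sxdeg\operatorname{cone}S\leq\max\{2,\sxdeg S\}\)
\cite[Proposition~1.6]{Scheiderer}.  Apply Proposition~\ref{prop:germs} with
\((k,d)=(2,1)\) for part (a), and with \((k,d)=(3,2j)\) for part (b).
\end{proof}

\section{Relation to existing duality and representability results}
\label{sec:related}

Hu's theorem suggests two direct routes to an attained primal.  Applying it
twice gives a minimization problem that attains a finite \(p(b)\), but places
\(b\) in the coefficient matrix.  Applying the same framework to the ordinary
dual keeps \(b\) on the right-hand side, but recovers the ordinary dual value,
which differs from \(p(b)\) when there is a gap.  That second formulation is
essentially \eqref{eq:system} without \(x_0\) and \eqref{eq:anchor}.  The
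anchor constraints confine its facial reduction to \(F(b)\).  They carry out
the two-sided reduction of \cite{LMT2021} for all right-hand sides in one
system.

The lower bounds relate to earlier work in three ways.
\begin{enumerate}[leftmargin=2.2em]
\item Liu and Pataki propose obtaining exact duals by representing their
facial-reduction cones \cite{LiuPataki}.  For self-dual \(Q\), the cone of
order two is \(\{(u,y):u\in Q,\ y\in(Q\cap u^\perp)^*\}\).  A pair \((u,z)\)
lies in \(\Tan(Q)\) exactly when both \((u,z)\) and \((u,-z)\) lie in that
cone.  By Theorem~\ref{thm:tangent}, it is not SOCP-representable when
\(Q=\Lcone_3\).  This accounts for the appearance of a larger cone in the
formulation of P\'olik and Terlaky \cite{PolikTerlaky}, and for the rescaling
in Hu's.

\item The obstructions in \cite{Fawzi,Averkov,Saunderson} are stated for
closed sets and use the zero pattern of a slack matrix.  The closure of
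\(\Tan(\Lcone_3)\) is \(\Lcone_3\times\R^3\), which is SOCP-representable.
Proposition~\ref{prop:ramsey} keeps their Ramsey step and adds a polyhedral
recession argument that detects the missing boundary points.

\item Cone factorizations of slack matrices are due to Gouveia, Parrilo, and
Thomas \cite{GPT}.  Their semialgebraic sum-of-squares form appears in
\cite[Remarks~2.11 and~2.12]{Scheiderer}.  Proposition~\ref{prop:germs} uses
inequalities that hold only on faces, so it obtains only the partial
factorization \eqref{eq:partial}.  Its final step is a mixed-derivative rank
argument in the spirit of Mignon and Ressayre \cite{MignonRessayre}.
\end{enumerate}

\section{Conclusion}

The optimal value of every second-order cone program is an
SOCP-representable function of its right-hand side, with an explicit
representation of polynomial size.  The corresponding statement for
semidefinite programs holds with the same block orders.  Neither attainment
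nor a constraint qualification is needed.

The formulation works because it never represents the minimal face or the
full tangent space.  Either of those would raise the block order by exactly
one in the worst case.  Limits along a fixed line can be taken within the cone
class, but for limits along a parabola there is no bound on the block order
once blocks of order three are present.

\end{document}
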